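\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\tR}{\widetilde{\mathbf{R}}}
\newcommand{\tA}{\widetilde{\mathbf{A}}}
\newcommand{\tC}{\widetilde{\mathcal{C}}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\pc}{p_{\vc_{\rP}}}
\allowdisplaybreaks

\begin{document}
\title{A Short Derivation of the Distance Mixture Models\\ of Ordered Statistics Decoding}
\author{Claude}
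\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yue, Shirvanimoghaddam, Vucetic and Li described the minimum Hamming distance and the minimum weighted Hamming distance found by ordered statistics decoding (OSD) as mixtures governed by the error probability and the code weight enumerator. This paper derives their four distribution formulas from one short theorem, which covers both distances, every order and every binary linear code. As in their work, the channel is Gaussian and the most reliable positions are taken to form an information set. The proof uses two facts: the sorted code is independent of the sorted signal, and survival functions multiply under conditional independence. The four formulas rest on independence, constant-weight and normality approximations, some of which are implicit in the original. We state these approximations, use no others, correct one index range, and show by example that none of the formulas is exact in general. Without the approximations, we express the Laplace transform of either order-0 distance as a one-dimensional integral of a split weight enumerator.
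\end{abstract}

\begin{IEEEkeywords}
Hamming distance, linear block code, mixture model, ordered statistics decoding, weight enumerator.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{hannon's} coding theorem \cite{Shannon} obtains reliability by letting the block length grow. Low-latency links have to work with short blocks, and approaching the finite-length limits \cite{PPV} then requires a decoder that is close to maximum likelihood.

Ordered statistics decoding (OSD), due to Fossorier and Lin \cite{FL}, is such a decoder for general binary linear codes. It sorts the received symbols by reliability and selects the most reliable information set, called the most reliable basis (MRB). In the $i$-reprocessing, it adds each test error pattern (TEP) of weight $i$ to the hard decisions on the MRB and re-encodes the result into a codeword estimate. The distance from the best estimate to the received word indicates whether the search is worth continuing, so its distribution matters in decoder design.

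Much of the analysis of OSD concerns the errors in the MRB. Dhakal \emph{et al.} \cite{Dhakal} found the distribution of their number from the independence of the unsorted symbols. Conditional independence given a boundary reliability was also used in \cite{Guess} to bound the number of TEPs needed. For noise-guessing decoders, Duffy \emph{et al.} \cite{GRAND} analyzed decoding as a race between the transmitted codeword and its competitors. Wan and Zhang \cite{WZ} treated fixed linear codes under rank-based noise guessing by counting coordinate permutations of tuples of codewords.

The distances in OSD were characterized by Yue, Shirvanimoghaddam, Vucetic and Li \cite{YSVL}. Their main result is that the minimum Hamming distance and the minimum weighted Hamming distance (WHD) follow two-component mixtures. The mixing weight is the probability that the transmitted codeword has been reached, and the wrong estimates enter through a weight enumerator. The result consists of four formulas \cite[Theorems 1--4]{YSVL}, one for each distance at order $0$ and at order $i$. Their derivation takes eight lemmas and five appendices, and we know of no later simplification of it.

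These formulas describe approximate models of the decoder. Independence or normality of the wrong distances is assumed openly in \cite{YSVL}, and further independence properties are used within the proofs. A rigorous derivation therefore has to say which steps are exact and which model each formula describes. In this paper, we give such a derivation. Following \cite{YSVL}, we treat the case in which the most reliable positions already form an information set. The contributions are as follows.
\begin{itemize}
\item We prove one mixture theorem for both distances and all orders (Theorem~\ref{thm:main}). We condition on the whole sorted signal, after which the only randomness left is a permutation of the code. The law of every estimate is then read from a single function on binary words.
\item We obtain \cite[Theorems 1--4]{YSVL} as Corollaries~\ref{cor:H0}--\ref{cor:Wi}, in the same order, under the approximations (A1)--(A4) used in \cite{YSVL}. One index range in the second formula has to be corrected, and the WHD has an atom at zero besides its density. The discrete model and the correlated normal model turn out to be two cases of the same identity.
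\item We examine what holds without (A1)--(A4). The four formulas can then fail. However, the order-0 distances have an exact one-dimensional integral transform, and a finer independence model gives the distribution function within a factor of two at every order, on average over random linear codes.
\end{itemize}

Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:os} proves the mixture theorem. Sections~\ref{sec:H} and~\ref{sec:W} specialize it to the two distances, which completes the derivation. Section~\ref{sec:cmp} contains the complementary results and a comparison of the proofs, and Section~\ref{sec:end} concludes.

\emph{Notation}: The Hamming weight is $w(\cdot)$, addition modulo two is $\oplus$, and $\one\{\cdot\}$ is an indicator. The subscripts $\rB$ and $\rP$ select the first $k$ and the last $n-k$ entries of a vector. The standard normal density and tail are $\phi$ and $Q$. A binomial coefficient $\binom{m}{\delta}$ is zero unless $\delta\in\{0,\dots,m\}$. We set $\min\emptyset=\infty$ and $0^0=1$.

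\section{Preliminaries}\label{sec:pre}

A binary linear code $\mathcal{C}(n,k)$, $1\le k<n$, is used with the mapping $c\mapsto(-1)^c$ over an additive white Gaussian noise channel. By linearity and channel symmetry, we may send the zero codeword. The received symbols $R_1,\dots,R_n$ are then independent and identically distributed (i.i.d.) with density $f(x)=(\pi N_0)^{-1/2}\exp(-(x-1)^2/N_0)$.

Let $\pi_1$ sort the symbols by decreasing reliability $|R_\nu|$. Write $\tR=\pi_1(\mathbf{R})$ for the sorted signal and $\tC=\pi_1(\mathcal{C})$ for the sorted code. The sorted reliabilities are $\widetilde A_\nu=|\widetilde R_\nu|$. The sorted hard decisions $Z_\nu=\one\{\widetilde R_\nu<0\}$ are also the errors.

OSD needs a second permutation when the first $k$ sorted positions are not an information set. This permutation is omitted in \cite{YSVL}. We make the omission precise as follows: \emph{unless stated otherwise, all probabilities are conditioned on the first $k$ sorted positions being an information set.} Lemma~\ref{lem:sort} shows that this leaves the law of $\tR$ unchanged. We make no claim about the complementary event.

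For $\vd\in\{0,1\}^n$, put
\begin{equation}
\|\vd\|=\sum_{\nu=1}^n d_\nu\,\chi(\widetilde A_\nu),
\end{equation}
where $\chi(a)=1$ for the Hamming distance and $\chi(a)=a$ for the WHD. A TEP $\ve\in\{0,1\}^k$ produces the unique word $\vc_{\ve}\in\tC$ whose first $k$ entries are $\vZ_{\rB}\oplus\ve$. This estimate is \emph{wrong} if $\vc_{\ve}\ne\zero$. Its distance, and the minimum distance after the $i$-reprocessing, $0\le i\le k$, are
\begin{equation}
D_{\ve}=\|\vc_{\ve}\oplus\vZ\|,\qquad D_i=\min_{w(\ve)\le i}D_{\ve}.
\end{equation}
We also write
\begin{equation}
U=w(\vZ_{\rB}),\quad V=w(\vZ_{\rP}),\quad T=\|\vZ\|,\quad P_i=\Pr(U\le i),\quad b=\sum_{h=0}^i\binom kh .
\end{equation}
Thus $T$ is the distance of the transmitted codeword and $b$ is the number of TEPs. In \cite{YSVL}, $U$ and $V$ are called $E_1^k$ and $E_{k+1}^n$. For $i=k$, terms with the factor $1-P_i$ are omitted.

Finally, let $\Gamma_{q,\ell}$ be the number of codewords with weight $q$ inside an information set and weight $\ell$ outside it, averaged over all information sets. This split weight enumerator has two normalizations:
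\begin{equation}\label{eq:kappa}
\pc(\ell,q)=\frac{\Gamma_{q,\ell}}{\binom kq},\qquad
\kappa(\vc)=\frac{\pc(\ell,q)}{\binom{n-k}{\ell}}\quad\text{for } w(\vc_{\rB})=q,\ w(\vc_{\rP})=\ell .
\end{equation}
The first is the probability, used in \cite{YSVL}, that a message of weight $q$ has parity weight $\ell$. Note that $\kappa(\vc)=\one\{\vc=\zero\}$ whenever $\vc_{\rB}=\zero$.

\section{Ordered Statistics and the Mixture Theorem}\label{sec:os}

\subsection{The Sorted Signal and the Sorted Code}

The first lemma separates the channel from the code.

\begin{lemma}\label{lem:sort}
The vector $\tR$ has density $n!\prod_\nu f(x_\nu)$ on $\{|x_1|>\dots>|x_n|\}$ and is independent of $\tC$. Moreover, $\Pr(\vc\in\tC)=\kappa(\vc)$ for every $\vc\in\{0,1\}^n$.
\end{lemma}
\begin{IEEEproof}
Before conditioning, $\Pr(\pi_1=\sigma,\tR\in d\vx)=\prod_\nu f(x_\nu)\,d\vx$ on the stated region, for every permutation $\sigma$. Hence $\pi_1$ is uniform and independent of $\tR$. The conditioning involves only $\pi_1$, so it preserves both this independence and the law of $\tR$.

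After conditioning, $\pi_1$ lists a uniform information set and then its complement, in independent uniform orders. Given the set, a codeword of split weight $(q,\ell)$ is therefore sent to each of the $\binom kq\binom{n-k}{\ell}$ words of that split weight with equal probability. Summing over the codewords and averaging over the set gives $\kappa$.
\end{IEEEproof}

\subsection{The Mixture Theorem}

Let $M$ be the minimum distance among the wrong estimates with $w(\ve)\le i$.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:pre}, the following statements hold for either distance, every $0\le i\le k$ and every real $t$.
\begin{enumerate}
\item[(a)] For every TEP $\ve$,
\begin{equation}\label{eq:one}
\Pr(D_{\ve}\le t\mid\tR)=\sum_{\vd:\,\vd_{\rB}=\ve}\kappa(\vd\oplus\vZ)\,\one\{\|\vd\|\le t\}.
\end{equation}
\item[(b)] There are $b-1$ wrong estimates if $U\le i$ and $b$ otherwise, and $D_i$ has the mixture law
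\begin{equation}\label{eq:mix}
\Pr(D_i>t)=P_i\Pr(T>t,\,M>t\mid U\le i)+(1-P_i)\Pr(M>t\mid U>i).
\end{equation}
\item[(c)] Let $\Theta$ be a random variable that determines whether $U\le i$ and, in that case, determines $T$. If the wrong distances are modeled as i.i.d. given $\Theta$, each exceeding $t$ with probability $S(t|\Theta)$, then in this model
\begin{equation}\label{eq:power}
\Pr(D_i>t)=\E\big[\one\{U\le i,\,T>t\}\,S(t|\Theta)^{b-1}\big]+\E\big[\one\{U>i\}\,S(t|\Theta)^{b}\big].
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We have $\vc_{\ve}\oplus\vZ=\vd$ exactly when $\vd_{\rB}=\ve$ and $\vd\oplus\vZ\in\tC$. Given $\tR$, both $\vZ$ and $\|\vd\|$ are fixed, so Lemma~\ref{lem:sort} gives (a).

The only correct TEP is $\ve=\vZ_{\rB}$. It has distance $T$, and it is processed exactly when $U\le i$. Thus $D_i=\min(T,M)$ if $U\le i$ and $D_i=M$ otherwise, which is (b).

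Under the model in (c), $\beta$ wrong distances all exceed $t$ with conditional probability $S(t|\Theta)^\beta$. Using this in (b) with $\beta=b-1$ and $\beta=b$ gives \eqref{eq:power}.
\end{IEEEproof}

The proof does not use the law of $\tR$. Theorem~\ref{thm:main} therefore remains valid if $(\vZ,\tA)$ is given any other law, still independent of $\tC$. Two such changes are implicit in \cite{YSVL}.
\begin{itemize}
\item[] \textbf{(A1)} The joint law of $\vZ_{\rB}$ and $\vZ_{\rP}$ is replaced by the product of its marginals. This is done in the proofs of \cite[Theorems 1 and 2, Lemmas 6 and 8]{YSVL}.
\item[] \textbf{(A2)} The joint law of $\vZ$ and $\tA$ is replaced by the product of its marginals. This is done in \cite[Appendices D--F]{YSVL}.
\end{itemize}
The other two approximations, (A3) and (A4) below, are choices of $\Theta$ and $S$ in part (c).

\subsection{The Mixture Weights}

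To evaluate the weights, we condition on the largest reliability outside the MRB, as in \cite{Dhakal,YSVL}. For a set $\mathcal{J}$ of $k$ unsorted positions, let $\Omega_{\mathcal{J}}$ be the event that these are the $k$ most reliable ones.

\begin{lemma}\label{lem:cut}
Under the unconditioned law, any bounded measurable functions $\psi_1,\dots,\psi_n\ge0$ satisfy
\begin{equation}
\E\Big[\one\{\Omega_{\mathcal{J}}\}\prod_{\nu=1}^n\psi_\nu(R_\nu)\Big]=\int_0^\infty g(y)\,dh(y),
\end{equation}
where $g(y)=\prod_{\nu\in\mathcal{J}}\int_{|x|>y}\psi_\nu f\,dx$ and $h(y)=\prod_{\nu\notin\mathcal{J}}\int_{|x|\le y}\psi_\nu f\,dx$.
\end{lemma}
\begin{IEEEproof}
Put $X=\prod_{\nu\notin\mathcal{J}}\psi_\nu(R_\nu)$ and $Y=\max_{\nu\notin\mathcal{J}}|R_\nu|$. Integrating out the symbols in $\mathcal{J}$ leaves $\E[Xg(Y)]$, and $\E[X\one\{Y\le y\}]=h(y)$.
\end{IEEEproof}

For $c\in\{0,1\}$, let $f_c(a)=f((-1)^ca)$, $G_c(y)=\int_y^\infty f_c$ and $H_c(y)=\int_0^y f_c$. Take each $\psi_\nu$ to be the indicator of a sign, and sum over $\mathcal{J}$ and over the error positions. This gives
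\begin{equation}\label{eq:puv}
p(u,v):=\Pr(U=u,V=v)=\binom nk\binom ku\binom{n-k}{v}\int_0^\infty G_0^{k-u}G_1^{u}\,d\big(H_0^{n-k-v}H_1^{v}\big),
\end{equation}
which by Lemma~\ref{lem:sort} is unaffected by the conditioning. We denote the marginals by $p_U$ and $p_V$. The binomial theorem, followed for $p_V$ by an integration by parts, puts them in the form of \cite[Eq.~(12)]{YSVL}.

\section{The Hamming Distance}\label{sec:H}

\subsection{The 0-Reprocessing}

Here $\chi=1$, so $T=U+V$. Two independent uniform words of length $m$ and weights $u$ and $v$ are at distance $j$ when they share $\delta=(u+v-j)/2$ ones. This has probability
\begin{equation}
\eta_m(j|u,v)=\binom u\delta\binom{m-u}{v-\delta}\Big/\binom mv ,
\end{equation}
and the probability is the same if either word is fixed. Write $D_{\ve}=w(\ve)+W_{\ve}$, and group the terms of \eqref{eq:one} by $\ell=w(\vd_{\rP}\oplus\vZ_{\rP})$. If $w(\ve\oplus\vZ_{\rB})=q$ and $V=v$, then \eqref{eq:kappa} gives
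\begin{equation}\label{eq:omega}
\Pr(W_{\ve}=j\mid\vZ)=\omega(j|q,v):=\sum_{\ell=0}^{n-k}\pc(\ell,q)\,\eta_{n-k}(j|\ell,v).
\end{equation}

\begin{corollary}[{cf.~\cite[Theorem 1]{YSVL}}]\label{cor:H0}
The exact law of the Hamming distance $D_0$ is $\Pr(D_0=j)=\sum_{u,v}p(u,v)\,\omega(j|u,v)$. Under (A1), it becomes
\begin{equation}\label{eq:H0}
\Pr(D_0=j)=P_0\,p_V(j)+(1-P_0)\sum_{\ell,v}\eta_{n-k}(j|\ell,v)\,p_d(\ell)\,p_V(v),
\end{equation}
where $p_d(\ell)=(1-P_0)^{-1}\sum_{q\ge1}p_U(q)\,\pc(\ell,q)$.
\end{corollary}
\begin{IEEEproof}
Average \eqref{eq:omega} with $\ve=\zero$, for which $q=U$. Then put $p(u,v)=p_U(u)p_V(v)$ and separate the term $u=0$, in which $\omega(j|0,v)=\one\{j=v\}$.
\end{IEEEproof}

\subsection{The $i$-Reprocessing}

Let $i\ge1$, and draw $\ve$ uniformly from the $b$ TEPs. Given $U=u$ and $V=v$, averaging \eqref{eq:omega} over $\ve$ shows that $W_{\ve}$ has the law
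\begin{equation}
p_W(j|u,v)=\frac1b\sum_{h=0}^i\binom kh\sum_{q=0}^k\eta_k(q|u,h)\,\omega(j|q,v).
\end{equation}
Under (A1), its law given $U>i$ and $V=v$ is $p_W(j|{>},v)=(1-P_i)^{-1}\sum_{u>i}p_U(u)\,p_W(j|u,v)$. These are the laws in \cite[Lemmas 4 and 5]{YSVL}. The model of \cite[Remark 1 and Appendix C]{YSVL} treats the estimates as independent and the TEP weight as constant.
\begin{itemize}
\item[] \textbf{(A3)} Given $U=u\le i$ and $V=v$, the wrong distances are i.i.d. copies of $\tau+W$ with $W\sim p_W(\cdot|u,v)$. Given $U>i$ and $V=v$, they are i.i.d. copies of $i+W$ with $W\sim p_W(\cdot|{>},v)$.
\end{itemize}
A constant TEP weight suggests $\tau=i$, whereas the formula printed in \cite{YSVL} has $\tau=0$. We allow any integer $\tau\ge0$. For $\theta=(u,v)$ or $\theta=({>},v)$, put
\begin{equation}
L(j|\theta)=\sum_{j'\ge j}p_W(j'|\theta),\qquad
\widetilde p(j,\beta|\theta)=L(j|\theta)^\beta-L(j+1|\theta)^\beta .
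\end{equation}

\begin{corollary}[{cf.~\cite[Theorem 2]{YSVL}}]\label{cor:Hi}
Under (A1) and (A3), the minimum Hamming distance satisfies, for $1\le i\le k$,
\begin{equation}\label{eq:Hi}
\Pr(D_i=j)=\sum_{u=0}^ip_U(u)\sum_{v=0}^{n-k}p_V(v)\,p_{EW}(j|u,v)+(1-P_i)\sum_{v=0}^{n-k}p_V(v)\,\widetilde p(j-i,b|{>},v),
\end{equation}
where
\begin{equation}\label{eq:EW}
p_{EW}(j|u,v)=\begin{cases}
L(j-\tau|u,v)^{b-1},& j=u+v,\\
\widetilde p(j-\tau,b-1|u,v),& 0\le j<u+v,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
\end{corollary}
\begin{IEEEproof}
Apply \eqref{eq:power} with $\Theta=(\min(U,i+1),V)$ and $t=j-1$:
\begin{equation*}
\Pr(D_i\ge j)=\sum_{u\le i}\sum_vp_U(u)p_V(v)\,\one\{u+v\ge j\}\,L(j-\tau|u,v)^{b-1}+(1-P_i)\sum_vp_V(v)\,L(j-i|{>},v)^b .
\end{equation*}
Subtract the same expression at $j+1$.
\end{IEEEproof}

\begin{remark}
In \cite{YSVL}, $\widetilde p(j,\beta|\theta)$ is written as the integral of $\beta(1-x)^{\beta-1}$ from $1-L(j|\theta)$ to $1-L(j+1|\theta)$. The first case of \eqref{eq:EW} appears there as the telescoping sum $\sum_{j'\ge j}\widetilde p(j',b-1|u,v)$. With $\tau=0$, the only difference is that the second case is printed for $1\le j<u+v$. The value $j=0$ must be included for the probabilities to sum to one.
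\end{remark}

\section{The Weighted Hamming Distance}\label{sec:W}

\subsection{The 0-Reprocessing}

Here $\chi(a)=a$. Let $F_{\vd}$ be the distribution function of $\|\vd\|=\sum_\nu d_\nu\widetilde A_\nu$. It is absolutely continuous for $\vd\ne\zero$, while $F_{\zero}$ is a unit step at zero. Let $\mathrm{Pe}(\vd)=\Pr(\vZ=\vd)$, which is the integral of the density in Lemma~\ref{lem:sort} over the orthant with signs $(-1)^{d_\nu}$.

\begin{corollary}[{cf.~\cite[Theorem 3]{YSVL}}]\label{cor:W0}
Under (A2), the WHD $D_0$ satisfies
\begin{equation}\label{eq:W0}
\Pr(D_0\le t)=\sum_{\vd:\,\vd_{\rB}=\zero}\mathrm{Pe}(\vd)F_{\vd}(t)+(1-P_0)\sum_{\vd:\,\vd_{\rB}=\zero}\mathrm{Pc}(\vd)F_{\vd}(t),
\end{equation}
where $\mathrm{Pc}(\vd)=\E[\kappa(\vd\oplus\vZ)\mid U>0]$. If this expectation is evaluated under (A1), as in \cite{YSVL}, then
\begin{equation}\label{eq:Pc}
\mathrm{Pc}(\vd)=\sum_{\vx\in\{0,1\}^{n-k}}\Pr(\vZ_{\rP}=\vx)\,\frac{p_d\big(w(\vd_{\rP}\oplus\vx)\big)}{\binom{n-k}{w(\vd_{\rP}\oplus\vx)}} .
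\end{equation}
\end{corollary}
\begin{IEEEproof}
Under (A2), the term of $\vd$ in \eqref{eq:one} has mean $\E[\kappa(\vd\oplus\vZ)]F_{\vd}(t)$. Take $\ve=\zero$. On $\{U=0\}$ we have $\kappa(\vd\oplus\vZ)=\one\{\vZ=\vd\}$, which gives \eqref{eq:W0}. Averaging \eqref{eq:kappa} over independent $U$ and $\vZ_{\rP}$, given $U>0$, yields \eqref{eq:Pc}.
\end{IEEEproof}

\subsection{The $i$-Reprocessing}

Let $F_T(t)=\Pr(T\le t\mid U\le i)$. This law has an atom at zero, and we denote the density of the remaining part by $f_T$. Under (A2), summing over the values of $\vZ$ gives the expression of \cite[Lemma 7]{YSVL},
\begin{equation}\label{eq:FT}
F_T(t)=\frac1{P_i}\sum_{\vd:\,w(\vd_{\rB})\le i}\mathrm{Pe}(\vd)F_{\vd}(t).
\end{equation}
Put $\mathcal{U}_1=\{U\le i\}$ and $\mathcal{U}_2=\{U>i\}$. The model of \cite[Section V-B and Appendix G]{YSVL} is the following.
\begin{itemize}
\item[] \textbf{(A4)} Given $\mathcal{U}_j$, the wrong distances are independent of $T$ and jointly normal, with common mean $\mu_j$, variance $\sigma_j^2>0$ and correlation $\rho_j\in[0,1)$.
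\end{itemize}
Define
\begin{equation}
\zeta_j(t,x)=\frac{(t-\mu_j)/\sigma_j+\sqrt{\rho_j}\,x}{\sqrt{1-\rho_j}},\qquad
m_j(t,\beta)=\frac{\beta}{\sigma_j\sqrt{1-\rho_j}}\int_{-\infty}^\infty\phi\big(\zeta_j(t,x)\big)\,Q\big(\zeta_j(t,x)\big)^{\beta-1}\phi(x)\,dx .
\end{equation}

\begin{corollary}[{cf.~\cite[Theorem 4]{YSVL}}]\label{cor:Wi}
Under (A4), for $1\le i\le k$, the law of the minimum WHD $D_i$ consists of an atom at zero and the density
\begin{equation}\label{eq:Wi}
P_i\Big(f_T(t)\int_t^\infty m_1(y,b-1)\,dy+m_1(t,b-1)\big(1-F_T(t)\big)\Big)+(1-P_i)\,m_2(t,b).
\end{equation}
If (A2) is also imposed, $F_T$ is given by \eqref{eq:FT}.
\end{corollary}
\begin{IEEEproof}
Let $X_0,X_1,\dots,X_b$ be i.i.d. standard normal variables, independent of $(U,T)$. On $\mathcal{U}_j$, the variables $\mu_j+\sigma_j(\sqrt{1-\rho_j}\,X_h-\sqrt{\rho_j}\,X_0)$, $h\ge1$, have the joint law in (A4). Given $\Theta=(U,T,X_0)$, they are i.i.d. with $S(t|\Theta)=Q(\zeta_j(t,X_0))$. Hence \eqref{eq:power} reads
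\begin{equation*}
\Pr(D_i>t)=P_i\big(1-F_T(t)\big)\,\E\big[Q(\zeta_1(t,X_0))^{b-1}\big]+(1-P_i)\,\E\big[Q(\zeta_2(t,X_0))^{b}\big].
\end{equation*}
The integrands have bounded derivatives in $t$, so $\frac{d}{dt}\E[Q(\zeta_j(t,X_0))^\beta]=-m_j(t,\beta)$. The product rule gives \eqref{eq:Wi}, and the only jump is that of $F_T$ at zero.
\end{IEEEproof}

\begin{remark}\label{rem:rho}
Corollary~\ref{cor:Wi} holds for all parameters allowed in (A4). In \cite{YSVL}, the means and variances are computed from a uniformly drawn TEP. Under (A2), averaging \eqref{eq:one} gives the required law \cite[Lemma 8]{YSVL} directly:
\begin{equation}
\Pr(D_{\ve}\le t,\ \ve\ne\vZ_{\rB}\mid\mathcal{U}_j)=\frac1b\sum_{\vd:\,w(\vd_{\rB})\le i}\E\big[\kappa(\vd\oplus\vZ)\one\{\vd\ne\vZ\}\mid\mathcal{U}_j\big]F_{\vd}(t),
\end{equation}
where \cite{YSVL} again evaluates the expectation under (A1).

The correlations chosen there are combinations of the $\mathrm{cov}(\widetilde A_\nu,\widetilde A_{\nu'})$ with nonnegative coefficients. They are nonnegative, as (A4) requires, because each $\widetilde A_\nu$ is a square-integrable nondecreasing function of the independent reliabilities, and any two such functions $g,h$ have nonnegative covariance \cite{EPW}. Indeed, for one variable $X$ with an independent copy $X'$, twice the covariance is $\E[(g(X)-g(X'))(h(X)-h(X'))]\ge0$. The general case follows by induction from the law of total covariance.
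\end{remark}

\section{Exactness and Comparisons}\label{sec:cmp}

The derivation above does not depend on this section. We now ask what is true of the decoder when (A1)--(A4) are not imposed.

\subsection{The Four Formulas Are Not Identities}

Take the $(2,1)$ repetition code, which never needs a second permutation. Let $p=G_1(0)$ be the crossover probability and let $p_\nu=\Pr(Z_\nu=1)$. Then $p_1+p_2=2p$. A symbol of reliability $a$ is in error with probability $1/(1+\exp(4a/N_0))$, so $p_1<p_2$ and $p_1p_2<p^2$.

The Hamming distance vanishes exactly when the two hard decisions agree. Thus
\begin{equation}
\Pr(D_0=0)=\Pr(D_1=0)=1-2p+2p^2 .
\end{equation}
Formula \eqref{eq:H0} gives the smaller value $1-2p+2p_1p_2$. Formula \eqref{eq:Hi}, either with $\tau=1$ or as printed in \cite{YSVL}, gives $1-2p+p_1p_2$.

For the WHD, $D_0>t\ge0$ means that the symbols have opposite signs and both reliabilities exceed $t$. This has probability $2G_0(t)G_1(t)$, whereas \eqref{eq:W0} gives a positive constant times $(G_0(t)+G_1(t))^2$. The two differ, since $G_1(t)/G_0(t)\to0$. Finally, \eqref{eq:Wi} gives positive probability to negative distances for every code. Hence none of the four formulas can be proved without approximations.

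\subsection{An Exact Transform}

An exact description of the order-0 WHD needs neither the $2^{n-k}$ patterns nor the $n$-fold integrals in \eqref{eq:W0}. For $s\ge0$, $\xi\in[0,1]$ and $c\in\{0,1\}$, put
\begin{equation}
g_c(y)=\int_y^\infty\big(f_c(a)+\xi e^{-s\chi(a)}f_{1-c}(a)\big)da,\qquad
h_c(y)=\int_0^y\big(f_c(a)+e^{-s\chi(a)}f_{1-c}(a)\big)da .
\end{equation}

\begin{proposition}\label{prop:laplace}
In the setting of Section~\ref{sec:pre}, either distance satisfies
\begin{equation}\label{eq:laplace}
\E\sum_{\ve\in\{0,1\}^k}\xi^{w(\ve)}\exp(-sD_{\ve})=\binom nk\sum_{q,\ell}\Gamma_{q,\ell}\int_0^\infty g_0^{k-q}g_1^{q}\,d\big(h_0^{n-k-\ell}h_1^{\ell}\big).
\end{equation}
In particular, $\xi=0$ gives $\E[\exp(-sD_0)]$. The term $(q,\ell)=(0,0)$ is the contribution of the correct estimate.
\end{proposition}
\begin{IEEEproof}
Let $\mathcal{I}$ be the family of information sets. The conditioning event is the disjoint union of the $\Omega_{\mathcal{J}}$, $\mathcal{J}\in\mathcal{I}$, and has probability $|\mathcal{I}|/\binom nk$. As $\ve$ varies, each codeword $\vc\in\mathcal{C}$ occurs once as an estimate. On $\Omega_{\mathcal{J}}$, its term is $\prod_\nu\psi_\nu(R_\nu)$, where $\psi_\nu(x)=1$ if the hard decision of $x$ equals $c_\nu$, and $\psi_\nu(x)=\xi^{\one\{\nu\in\mathcal{J}\}}e^{-s\chi(|x|)}$ otherwise. If $\vc$ has split weight $(q,\ell)$ with respect to $\mathcal{J}$, Lemma~\ref{lem:cut} gives the integral in \eqref{eq:laplace}. Sum over $\vc$ and $\mathcal{J}$, and divide by $|\mathcal{I}|/\binom nk$.
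\end{IEEEproof}

\subsection{An Independence Model with a Guarantee}

We do not bound the errors caused by (A1)--(A4). A bound is available for a finer choice in Theorem~\ref{thm:main}(c). Take $\Theta=\tR$, and let $1-S(t|\tR)$ be the average of \eqref{eq:one} over the wrong TEPs of weight at most $i$, or zero if there are none. Let $\widehat F$ be the resulting distribution function of $D_i$. The next proof is the usual truncated union bound argument; see \cite{Shulman,DZF}.

\begin{proposition}\label{prop:two}
In the setting of Section~\ref{sec:pre}, for either distance and all $i$ and $t$,
\begin{equation}
\Pr(D_i\le t)\le\frac{e}{e-1}\,\widehat F(t).
\end{equation}
Suppose instead that $\tC$ is generated by $[\mathbf{I}_k\ \mathbf{P}]$, with $\mathbf{P}$ uniformly random and independent of $\tR$, and that $\kappa(\vc)=\Pr(\vc\in\tC)$. Then the same bound holds, and also $\Pr(D_i\le t)\ge\widehat F(t)/2$.
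\end{proposition}
\begin{IEEEproof}
Condition on $\tR$. If $U\le i$ and $T\le t$, the true and the model probabilities both equal one. Otherwise, let $K$ count those of the $\beta$ wrong estimates that have distance at most $t$, and let $\lambda=\E K$. If $\lambda=0$, both probabilities vanish. If $\lambda>0$, the model probability satisfies
\begin{equation*}
(1-e^{-1})\min(1,\lambda)\le1-e^{-\lambda}\le1-(1-\lambda/\beta)^\beta\le\min(1,\lambda),
\end{equation*}
while the true probability is $\Pr(K>0)\le\min(1,\lambda)$. This proves the upper bound.

For uniform $\mathbf{P}$, the parity parts $\vx\mathbf{P}$ with $\vx\ne\zero$ are pairwise independent, because distinct nonzero binary vectors are linearly independent. Hence $\E K^2\le\lambda+\lambda^2$. The Cauchy--Schwarz inequality gives $\Pr(K>0)\ge\lambda/(1+\lambda)\ge\min(1,\lambda)/2$, which proves the lower bound.
\end{IEEEproof}

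\subsection{Comparison with the Earlier Derivation}

Table~\ref{tab:cmp} matches the steps of the two derivations. There are two savings. First, \cite{YSVL} computes the law of an estimate separately for each distance, for order $0$ and order $i$, and for correct and wrong TEPs. All these laws are averages of \eqref{eq:one}. Second, \cite{YSVL} treats the two minima by different results on discrete and on correlated normal order statistics. Both are cases of \eqref{eq:power}.

\begin{table}[ht]
\centering
\caption{Steps in the derivation of the four formulas.}\label{tab:cmp}
\begin{tabular}{lll}
\toprule
Step & In \cite{YSVL} & In this paper\\
\midrule
Law of one estimate & Lemmas 3--8, Appendices D--F & Lemma~\ref{lem:sort}, Theorem~\ref{thm:main}(a)\\
Minimum over the TEPs & Appendices C and G, two quoted results & Theorem~\ref{thm:main}(b), (c)\\
Error counts & Lemma 1 (marginal laws) & Lemma~\ref{lem:cut} (joint law)\\
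Sign of the correlation & Lemma 2, one quoted result & Remark~\ref{rem:rho}\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are not new. The split according to $U\le i$, the models (A3) and (A4), and the appeal to permutation symmetry come from \cite{YSVL}. The independence of ranks and sorted values is classical. The count in Lemma~\ref{lem:sort} is that of the uniform interleaver \cite{BM}, and a version for tuples of codewords appears in \cite{WZ}. The power in \eqref{eq:power} is standard in random coding \cite{PPV}, and the common-factor representation of equicorrelated normal variables is found in Dunnett and Sobel \cite{DS}.

\section{Conclusion}\label{sec:end}

We derived the four distance formulas of \cite{YSVL} from one mixture theorem, on the event that the most reliable positions form an information set. The mixture decomposition and the law of each single estimate are exact for every binary linear code. The four closed forms follow under (A1)--(A4), with one corrected index range, and can fail without these approximations. At order $0$, they can be replaced by an exact one-dimensional integral transform. At higher orders, we have an upper bound on the distribution function for every code and a lower bound of the same order for random linear codes. A corresponding lower bound for a specified code, such as an extended BCH code, is not established here.

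\end{document}
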